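\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\xs}{\vec{x}^{\star}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{On the Price of Packet Loss for Linearly Convergent Distributed Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linearly convergent distributed algorithm can be run over lossy links by repeating each message until it arrives. This multiplies the running time by the logarithm of the number of links that a node must wait for. We show that the norm in which the algorithm contracts decides whether this factor can be avoided. In the Euclidean norm it can. On any graph of maximum degree $\Delta$, with independent losses of fixed probability, every nonlinear algorithm with contraction factor $\sigma\geq1/2$ can be run with slowdown $\mathcal{O}\big(\log\log\frac{e\Delta}{1-\sigma}+\sqrt{(1-\sigma)\log\Delta}\big)$. The protocol uses no feedback and works by discarding received data. In the maximum norm, no protocol improves on waiting. For every graph and every stationary ergodic loss process, we determine the exact optimal slowdown for high-dimensional messages and sufficiently large packets. The converse covers all codes and all asynchronous schemes, even those that know the future losses. For $\ell_q$ norms on trees, the two results place the transition at $q\log(1/\sigma)\asymp\log\Delta$.
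\end{abstract}

\section{Introduction}

Iterative algorithms for learning, optimization and control often run on networks whose links drop packets. The user of such a system cares about the time needed to reach a given accuracy. That time depends on the algorithm, on the way its messages are compressed, and on the protocol that handles the losses.

Magn\'usson, Shokri-Ghadikolaei and Li~\cite{MSL} studied these three ingredients together, for all algorithms that converge linearly in some norm. They gave a quantizer that preserves linear convergence, and bounded the transmission time when messages are repeated until success. On a network with $|\cL|$ links and loss probability $p$, an iteration then takes about $\log|\cL|/\log(1/p)$ transmissions. They left asynchronous operation as future work and called for a joint design of algorithms and protocols. The quantization question has since been refined~\cite{MSLee,LKH}. Here we ask how much a joint design can gain against packet loss.

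Two lines of work bear on this question. The first simulates the synchronous algorithm exactly. If each node waits only for its own neighbors~\cite{Awerbuch}, the slowdown is $\mathcal{O}(\log\Delta)$ on graphs of maximum degree $\Delta$~\cite{BT,RS,SH}. It is constant on some highly connected graphs~\cite{ABEGH}. For general protocols with one-bit messages on a star with $N$ nodes, the optimal slowdown is $\Theta(\log N/\log\log N)$~\cite{BEGH}. The gain over repetition there comes from sending answers to several possible futures at once.

The second line lets the nodes proceed with old data. Maximum-norm contractions still converge when this is done~\cite{BT}, but Euclidean contractions can diverge~\cite{CM}. Positive Euclidean results assume more. Random block updates~\cite{CP} model losses after which all readers of a block hold the same copy. This is the case for ADMM, where each edge variable has one reader~\cite{BCST}. Hannah and Yin~\cite{HY} remove the logarithmic penalty for a parameter server that updates a random block, chosen independently of the delays. Worst-case analyses require stronger contraction~\cite{BD}. When each link loses its own packets, every node sees a different vector, and its errors are correlated with the iterates. To our knowledge, $\mathcal{O}(\log\Delta)$ is the best known slowdown for general Euclidean contractions on general graphs.

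Our contributions are the following.
\begin{itemize}
\item \emph{A doubly logarithmic slowdown:} We give a protocol for all algorithms that contract in an $\ell_q$ sum of local norms (Theorem~\ref{thm:upper}). For ill-conditioned Euclidean problems, it improves the dependence on the degree from $\log\Delta$ to $\log\log\Delta$.
\item \emph{The exact transmission-time complexity:} For arbitrary norms and high dimension, we determine the optimal slowdown, including its constant, for every graph and every stationary ergodic loss process (Theorem~\ref{thm:exact}). The hardest algorithms are maximum-norm contractions.
\item \emph{When joint design helps:} On a shared channel, the scheme of~\cite{MSL} is optimal for arbitrary norms up to a factor $N/(N-1)$. On trees, we find the range of $q$ in which the logarithmic penalty is unavoidable (Section~\ref{sec:interplay}).
\end{itemize}

\textbf{Notations.} Vectors are in bold and $\log$ is the natural logarithm. We put $r=\log(1/\sigma)$ and $\lambda=\log(1/p)$. We write $M_n$ for the maximum of $n$ independent geometric variables on $\{1,2,\ldots\}$ with success probability $1-p$.

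\section{Algorithm Model: \\ Linear Convergence and Lossy Links}\label{sec:model}

We first describe the algorithms and then the protocols that may be used to run them.

\subsection{Distributed Iterative Algorithms}

The network is a connected undirected graph with $N\geq2$ nodes and maximum degree $\Delta$. Node $i$ has neighbors $\cN_i$, with $i\notin\cN_i$. Each edge gives two directed links, and $\cL$ is the set of links. Following~\cite{MSL}, we consider iterations
\begin{equation}\label{eq:alg}
\vec{x}_i^{k+1}=A_i(\vec{c}^k_{\cN_i},\vec{x}_i^k),\qquad \vec{c}_i^{k}=C_i(\vec{x}_i^{k})\in\R^d .
\end{equation}
The state $\vec{x}_i$ lies in a subset $\mathcal{X}_i$ of a finite-dimensional space, and $\vec{c}_i$ is the message of node $i$. One iteration is the map $G(\vec{x})=A(C(\vec{x}),\vec{x})$ on $\prod_i\mathcal{X}_i$.

\begin{defin}\label{def:class}
Fix $\sigma\in(0,1)$, $K\geq1$ and $D>0$. The class $\cA$ consists of the algorithms for which there are a norm and a point $\xs\in\prod_i\mathcal{X}_i$ such that $\|\vec{x}^0-\xs\|\leq D$ and, for all arguments,
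\begin{align*}
\|G(\vec{x})-\xs\|&\leq\sigma\|\vec{x}-\xs\|,\\
\|A(\vec{c},\vec{x})-A(\vec{c}',\vec{x})\|&\leq K\|\vec{c}-\vec{c}'\|_\infty,\\
\|C(\vec{x})-C(\vec{x}')\|_\infty&\leq\|\vec{x}-\vec{x}'\|.
\end{align*}
For $1\leq q<\infty$, the subclass $\cA_q$ requires $\|\vec{x}\|^q=\sum_i\|\vec{x}_i\|_i^q$, where the local norms $\|\cdot\|_i$ are arbitrary.

The subclass $\cA_{\max}$ uses the norm $\|\cdot\|_\infty$. It requires that $\vec{x}^0=\vec{0}$, that $C_i$ is the identity on $\R^d$, and that $A_i$ is a $\sigma$-Lipschitz function of $\vec{c}_{\cN_i}$ alone.
\end{defin}

The class $\cA$ is the $\sigma$-linear class of~\cite{MSL} on a product domain, with the messages scaled so that $C$ is $1$-Lipschitz. As there, the initial messages are known in advance, so we take $\vec{c}^0=\vec{0}$.

For suitable $K$, the class $\cA_2$ contains every Euclidean contraction in which each block depends only on itself and on its neighbors. Examples are Jacobi iterations whose matrix has spectral norm below one, projected gradient methods for smooth strongly convex objectives coupled along the edges, and gradient play in smooth strongly monotone network games.

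\subsection{Protocols and Slowdown}

Time is divided into slots $t=1,2,\ldots$. In each slot, each link carries a packet of $B$ bits, which is either delivered or lost. The receiver notices a loss. The \emph{loss pattern} records which links fail in which slots. It does not depend on the algorithm or on the contents of the packets. We speak of \emph{independent losses} when all packets are lost independently with probability $p\in(0,1)$.

The graph and the parameters of the class are public. Node $i$ privately knows $A_i$, $C_i$, $\vec{x}_i^0$ and, for $\cA_q$, its local norm. A \emph{protocol} is any randomized rule by which the nodes form packets and outputs from what they know. It need not follow Eq.~\eqref{eq:alg}, and local computation is free.

For a class $\mathcal{C}$, let $T_\epsilon(\mathcal{C})$ be the least $t$ for which some protocol has the following property. For every algorithm in $\mathcal{C}$, the blocks $\vec{x}_i(t)$ output by the nodes after $t$ slots satisfy $\|\vec{x}(t)-\xs\|\leq\epsilon$ with probability at least $2/3$. Over perfect links, $k_\epsilon=\log(D/\epsilon)/r$ iterations suffice, up to rounding. The \emph{slowdown} is
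\[
S(\mathcal{C})=\limsup_{\epsilon\to0}\frac{T_\epsilon(\mathcal{C})}{k_\epsilon}.
\]
A slowdown $S$ corresponds to the convergence factor $\sigma^{1/S}$ per slot.

\section{Maintaining Convergence Under Packet Loss}\label{sec:upper}

In this section the losses are independent and the algorithm is in $\cA_q$. We assume $\sigma\geq1/2$ and $qr\leq\Lambda$, where
\[
\Lambda=\log\frac{e\Delta}{1-\sigma}.
\]
The second condition always holds for $q\leq2$.

\subsection{The Checkpoint Protocol}

The usual response to a loss is to reuse the last value received on that link. The age of this value depends on earlier losses, and those losses have already influenced the current iterate. We remove this dependence by falling back on an older value that all readers share. This value resembles the snapshot in variance-reduced gradient methods~\cite{JZ}, although its purpose is different.

Set
\begin{gather*}
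h=\Big\lceil\min\big\{\Lambda,\sqrt{\Lambda/(qr)}\big\}\Big\rceil,\quad
s=\Big\lceil\frac{\log(4h)+qrh/2}{\lambda}\Big\rceil,\\
m=s+\lceil\Lambda/\lambda\rceil,\qquad \delta=p^s .
\end{gather*}
Let $Q_j$ be a quantizer with error at most $\zeta$ in each coordinate. An \emph{epoch} starts from a state $\vec{x}^0=\vec{z}$, called the checkpoint, and proceeds as follows.
\begin{enumerate}
\item Each node $j$ sends $Q_j(C_j(\vec{z}_j))$ to its neighbors for $m$ slots. A node that misses all $m$ copies from some neighbor is \emph{idle}. It keeps its state fixed during the epoch, but continues to transmit.
\item For $k=0,\ldots,h-1$, each node $j$ sends $Q_j(C_j(\vec{x}_j^k))$ for $s$ slots. The \emph{view} $\vec{y}^{(i)}$ of node $i$ is given, for $j\in\cN_i$, by
\[
\vec{y}_j^{(i)}=\begin{cases}\vec{z}_j&\text{if all $s$ copies from $j$ were lost},\\ \vec{x}_j^k&\text{otherwise}.\end{cases}
\]
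With a private coin, node $i$ sets $\vec{y}_i^{(i)}=\vec{z}_i$ with probability $\delta$, and $\vec{y}_i^{(i)}=\vec{x}_i^k$ otherwise. Unless it is idle, it computes
\[
\vec{x}_i^{k+1}=A_i\Big(\big(Q_j(C_j(\vec{y}_j^{(i)}))\big)_{j\in\cN_i},\,\vec{y}_i^{(i)}\Big).
\]
\end{enumerate}
After a loss, a node thus returns to the checkpoint value even if it holds a newer one. It sometimes discards its own state as well. As a result, each view has the law of a restriction of one common random vector. The $q$-th power of the error is a sum over nodes, so its expectation depends only on these marginal laws. We may therefore compute it as if all nodes had seen the same vector, and then argue as for random block updates~\cite{CP}.

\begin{lemma}\label{lem:epoch}
Let $\vec{z}$ be independent of the losses and coins of the epoch, and let $E_k=(\E\|\vec{x}^k-\xs\|^q)^{1/q}$. Then $E_k\leq2E_0+hK\zeta$ for all $k\leq h$, and
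\[
E_h\leq\sigma^{h/2}E_0+hK\zeta .
\]
The number $S_0=s+m/h$ of slots per iteration satisfies
\[
\max\Big\{1,\frac1\lambda\Big\}\leq S_0\leq3\Big(1+\frac{\log(8\Lambda)+\sqrt{qr\Lambda}}{\lambda}\Big).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:epoch}.\end{proof}

\subsection{Main Result: A Doubly Logarithmic Slowdown}

The lemma controls the error only on average. To run forever with packets of fixed size, we shrink the quantization grid in stages, in the spirit of~\cite{MSL}, and occasionally verify the progress.

\begin{theorem}\label{thm:upper}
Let the losses be independent, $\sigma\geq1/2$ and $1\leq q\leq\Lambda/r$. Put $\Gamma=100N^2K/(1-\sigma)$. On every graph and in every dimension $d$, if $B\geq d\lceil10\log_2\Gamma\rceil$, then
\[
S(\cA_q)\leq126\Big(1+\frac{\log(8\Lambda)+\sqrt{qr\Lambda}}{\log(1/p)}\Big).
\]
A single protocol, which does not depend on $\epsilon$ and uses no channel feedback, converges at this rate almost surely.
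\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

Take $q=2$ and fix $p$. Since $r\leq2(1-\sigma)$ and $\Lambda\leq\log\Delta+1/(1-\sigma)$, the slowdown is
\[
\mathcal{O}\Big(\log\log\frac{e\Delta}{1-\sigma}+\sqrt{(1-\sigma)\log\Delta}\Big).
\]
The second term is bounded when $1/(1-\sigma)\geq\log\Delta$. For every $\sigma\geq1/2$, the asymptotic number of slots per halving of the error is
\[
\mathcal{O}\Big(\frac{\log\Lambda}{1-\sigma}+\log\Delta\Big),
\]
compared with $\mathcal{O}(\log(2\Delta)/(1-\sigma))$ for exact simulation. So $\log\Delta$ becomes an additive term. The protocol uses $A_i$ and $C_i$ only as black boxes. We have not optimized the constants.

\section{Transmission-Time Complexity \\ in Arbitrary Norms}\label{sec:exact}

We now turn to the full class $\cA$. The loss pattern may be any stationary ergodic process, with arbitrary dependence between links. This includes bursts, node outages and collisions under data-independent random access.

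\subsection{The Clock of a Loss Pattern}

Let the \emph{event} $(i,t)$ stand for node $i$ after $t\geq0$ slots. Let $\preceq$ be the causal order on events. It is generated by $(i,t-1)\preceq(i,t)$, and by $(j,t-1)\preceq(i,t)$ whenever the link from $j$ to $i$ delivers in slot $t$. Let $u_{ij}(t)$ be the largest $u$ with $(j,u)\preceq(i,t)$, or $-1$ if there is none. Define the \emph{clocks} by $\nu_i(-1)=0$ and
\begin{equation}\label{eq:clock}
\nu_i(t)=1+\min_{j\in\cN_i}\nu_j(u_{ij}(t)),\qquad t\geq0 .
\end{equation}
Thus $\nu_i(t)$ counts the iterations that node $i$ can complete if it waits for all its neighbors and every message is relayed along all routes. It is the usual synchronizer recursion~\cite{Awerbuch,SH} with relaying added.

\begin{lemma}\label{lem:clock}
There is a constant $\tau\in[1,\infty]$ such that $\nu_i(t)/t\to1/\tau$ almost surely for all $i$. For independent losses, $\tau\leq1+2\log(2\Delta)/\lambda$. If in addition the graph is a tree, then $\tau\geq\E[M_\Delta]/2$.
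\end{lemma}
\begin{proof}See Appendix~\ref{app:clock}.\end{proof}

\subsection{The Optimal Slowdown}

By a \emph{shared channel} we mean the complete graph in which, in each slot, all links out of a node fail together. These failures have probability $p$ and are independent across nodes and slots. This models a lossy uplink followed by an ideal broadcast, as in the master--worker setting of~\cite{MSL}.

\begin{theorem}\label{thm:exact}
Consider any graph and any stationary ergodic loss process with $\tau<\infty$. Let $\eta\in(0,1)$.

a) Put
\[
L=\Big\lceil\frac{1}{1-\sigma}\log\frac{6}{\eta(1-\sigma)}\Big\rceil,\quad
w=\Big\lceil2\log_2\frac{60\tau B|\cL|}{\eta}\Big\rceil.
\]
If $d\geq Lw$, then
\[
\liminf_{\epsilon\to0}T_\epsilon(\cA_{\max})/k_\epsilon\geq(1-\eta)\tau .
\]
This holds even if the nodes share randomness and know the entire loss pattern in advance.

b) Let $\sigma\geq1/2$ and $b=\lceil\log_2(1+16K/(\eta(1-\sigma)))\rceil$. If $B\geq N(2db+\lceil\log_2(2N+1)\rceil)$, then
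\[
S(\cA)\leq(1+\eta)\tau .
\]
On a tree or a shared channel, $B\geq2db+2$ suffices.
\end{theorem}
\begin{proof}See Appendices~\ref{app:chase} and~\ref{app:exact}.\end{proof}

Part a) allows packets of length exponential in $d$, while part b) needs only linear length. Let $d\to\infty$ with $B/d\to\infty$ and $\log B=o(d)$. Then, for $\sigma\geq1/2$,
\[
S(\cA)\to\tau\quad\text{and}\quad S(\cA_{\max})\to\tau .
\]
The best convergence factor per slot is therefore exactly $\sigma^{1/\tau}$ in this limit. The algorithm enters only through $\sigma$, and the network only through $\tau$. The optimum is attained by a layered design, namely the quantizer of~\cite{MSL} on top of a synchronizer.

The converse embeds a pointer-chasing problem~\cite{NW,BEGH} in the digits of a fixed point. We analyze it with the density-restoring partitions of G\"o\"os, Pitassi and Watson~\cite{GPW}, which Mao, Yang and Zhang~\cite{MYZ} applied to two-party pointer chasing. We apply these partitions along the causal order, and charge each level gained over the clock to an unlikely guess. This accounting loses no constant factor, however long the protocol runs.

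\section{Interplay Between the Norm \\ and the Communication Protocol}\label{sec:interplay}

We first apply Theorem~\ref{thm:exact} to the shared channel.

\begin{corollary}\label{cor:shared}
On the shared channel,
\[
\frac{N-1}{N}\,\E[M_N]\leq\tau\leq\E[M_N].
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

The communicate-until-success scheme of~\cite{MSL} spends $\E[M_N]$ slots per iteration on this channel. For the full class in high dimension, no asynchronous or coded scheme can improve on it by more than a factor $N/(N-1)$.

Next we vary the norm.

\begin{corollary}\label{cor:tree}
Consider a tree with independent losses. Let $\sigma\geq1/2$, $K\geq2$ and $1\leq q<\infty$. For all sufficiently large $d$ and $d\lceil10\log_2\Gamma\rceil\leq B\leq d^2$,
\begin{align*}
S(\cA_q)&=\Omega\Big(1+\frac{\min\{1+qr,\ \log(2\Delta)\}}{\lambda}\Big),\\
S(\cA_q)&=\mathcal{O}\Big(1+\frac{\min\{\log(8\Lambda)+\sqrt{qr\Lambda},\ \log(2\Delta)\}}{\lambda}\Big),
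\end{align*}
with absolute constants. In particular, fix $p$ and let $\Delta\to\infty$ with $1/(1-\sigma)\leq\Delta^{\mathcal{O}(1)}$. Then
\[
S(\cA_q)=o(\log\Delta)\iff q\log(1/\sigma)=o(\log\Delta).
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

This reverses the ordering familiar from asynchronous computation. Maximum-norm contractions converge under arbitrary delays, yet they pay the full logarithmic penalty under random losses. Euclidean contractions can be destabilized by delays, yet a suitable protocol spares them most of the penalty.

\section{Conclusions}

We determined the optimal transmission time of linearly convergent algorithms in arbitrary norms and high dimension. We also showed that Euclidean contraction permits an exponentially smaller dependence on the degree for ill-conditioned problems.

Our bounds for finite $q$ do not match in general. In particular, we do not know whether constant slowdown is possible for all of $\cA_2$. Theorem~\ref{thm:upper} also needs a norm that separates over the nodes, which excludes the norm used for dual decomposition in~\cite{MSL}. Finally, on graphs with cycles, the exact slowdown remains open when packets are too short to relay all messages.

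\appendices

\section{Proof of Lemma~\ref{lem:epoch}}\label{app:epoch}

Let $\hat G(\vec{y})=A(Q(C(\vec{y})),\vec{y})$. By Definition~\ref{def:class},
\begin{equation}\label{eq:Ghat}
\|\hat G(\vec{y})-\xs\|\leq\sigma\|\vec{y}-\xs\|+K\zeta .
\end{equation}
Condition on everything before iteration $k$. Let $\vec{Y}$ have independent blocks, with $\vec{Y}_j=\vec{z}_j$ with probability $\delta$ and $\vec{Y}_j=\vec{x}_j^k$ otherwise. For every node $i$, idle or not, the view $\vec{y}^{(i)}$ has the law of $\vec{Y}$ restricted to $\cN_i\cup\{i\}$. Since $\hat G_i$ depends only on these blocks, the conditional expectations satisfy
\begin{align*}
\sum_i\E\|\hat G_i(\vec{y}^{(i)})-\xs_i\|_i^q&=\E\|\hat G(\vec{Y})-\xs\|^q,\\
\E\|\vec{Y}-\xs\|^q&=(1-\delta)\|\vec{x}^k-\xs\|^q\\
&\qquad+\delta\|\vec{z}-\xs\|^q .
\end{align*}
The first sum bounds the contribution of the nodes that are not idle.

Each node is idle with probability at most $\varphi=\Delta p^m$, independently of $\vec{z}$. So the idle nodes contribute at most $\varphi E_0^q$ to $E_{k+1}^q$. Taking total expectations and using Eq.~\eqref{eq:Ghat} and Minkowski's inequality, we get
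\[
E_{k+1}\leq\big(\sigma^q(1-\delta)E_k^q+(\sigma^q\delta+\varphi)E_0^q\big)^{1/q}+K\zeta .
\]
The right side is nondecreasing and $1$-Lipschitz in $E_k$. By induction, $E_k\leq v_k^{1/q}E_0+kK\zeta$, where $v_0=1$ and
\[
v_{k+1}=\sigma^q\big((1-\delta)v_k+\delta\big)+\varphi .
\]
Put $\omega=\sigma^{qh/2}$. For $k\leq h$ we have $(1-\delta)\sigma^{qk}+\delta\leq\sigma^{qk}+\delta(1-\omega^2)$. A second induction gives
\[
v_k\leq\sigma^{qk}+k\delta(1-\omega^2)+k\varphi .
\]
The choice of $s$ gives $h\delta\leq\omega/4$, so $h\delta(1-\omega^2)\leq\omega(1-\omega)/2$. The choice of $m$ gives $\varphi\leq\delta(1-\sigma)$. Since $1-\omega\geq1-\sqrt\sigma\geq(1-\sigma)/2$, we also get $h\varphi\leq\omega(1-\omega)/2$. Hence $v_k\leq2$ for all $k\leq h$, and $v_h\leq\omega^2+\omega(1-\omega)=\omega$. This proves both error bounds.

For the duration, $S_0\geq s\geq\max\{1,1/\lambda\}$ and
\[
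S_0\leq2s+1+\frac{\Lambda}{h\lambda}\leq3+\frac{2\log(4h)+qrh+\Lambda/h}{\lambda}.
\]
The minimum defining $h$ is at least $1$. Therefore $h\leq2\Lambda$, $qrh\leq2\sqrt{qr\Lambda}$ and $\Lambda/h\leq1+\sqrt{qr\Lambda}$. Substituting these bounds completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Besides its state, each node $j$ keeps a reference vector $\vec{a}_j\in\R^d$. Call $(\vec{x},\vec{a})$ \emph{$R$-valid} if all neighbors of each node $j$ know $\vec{a}_j$ and
\[
\|\vec{x}-\xs\|\leq R,\qquad\|\vec{a}-C(\xs)\|_\infty\leq2R .
\]
The initial pair $(\vec{x}^0,\vec{c}^0)$ is $D$-valid. Put $m'=\lceil2\log\Gamma/\lambda\rceil$. A packet repeated $m'$ times is missed with probability at most $\Gamma^{-2}$. Since $r<1$, Lemma~\ref{lem:epoch} gives $m'\leq3S_0\log\Gamma/r$.

\textbf{Stages.} A stage with radius $R$ uses $\zeta=R/\Gamma^5$, and $Q_j$ rounds to the nearest point of $\vec{a}_j+2\zeta\mathbb{Z}^d$. It runs $g=\lceil2\log(2\Gamma^2)/(rh)\rceil$ consecutive epochs. Then each node $j$ sends $Q_j(C_j(\vec{x}_j))$ for $m'$ slots, and this vector becomes its new reference.

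An \emph{overflow} occurs if a message to be quantized is farther than $\Gamma^4R$ from its reference in some coordinate. Without overflow, each coordinate of the grid index takes at most $\Gamma^9+2$ values. So the message fits in a packet, with spare values for control symbols.

We claim that a stage started from an $R$-valid pair has no overflow and ends in an $(R/\Gamma)$-valid pair, with probability at least $1-3/\Gamma$. To prove this, analyze the stage with unbounded grid indices. That process agrees with the real one until the first overflow. Since $h\leq2\Lambda\leq2\log\Gamma$, we have
\[
gh\leq7\log\Gamma/r,\qquad gh+1\leq\Gamma^2 .
\]
Also $K\zeta\leq R/\Gamma^4$ and $4h/(1-\sigma)\leq\Gamma^2$. By Lemma~\ref{lem:epoch}, the $L^q$ norm of the error after $l$ epochs is at most
\[
\sigma^{lh/2}R+\frac{2hK\zeta}{1-\sigma}\leq\sigma^{lh/2}R+\frac{R}{2\Gamma^2}.
\]
It is thus at most $R/\Gamma^2$ at the end, and at most $3R$ at every iteration. The stage can fail in three ways.
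\begin{itemize}
\item The final error exceeds $R/\Gamma$. By Markov's inequality, this has probability at most $1/\Gamma$.
\item An overflow occurs. This requires an error above $(\Gamma^4-2)R$ at some iteration, which has probability at most $3\Gamma^2/(\Gamma^4-2)\leq1/\Gamma$.
\item A new reference is missed. This has probability at most $N^2/\Gamma^2\leq1/\Gamma$.
\end{itemize}
Otherwise the new references are within $R/\Gamma+\zeta\leq2R/\Gamma$ of $C(\xs)$, and the claim follows. A stage lasts at most $10S_0\log\Gamma/r$ slots.

\textbf{Verification.} From an $R$-valid pair, run $N+1$ stages with radii $R,R/\Gamma,\ldots,R/\Gamma^N$. Put $R'=R/\Gamma^{N+1}$. Node $i$ \emph{approves} if it had no overflow, received all new references, and finds at the end that
\[
\|A_i(\vec{a}_{\cN_i},\vec{x}_i)-\vec{x}_i\|_i\leq3R' .
\]
A node that has an overflow or misses a reference sends a spare symbol for the remaining stages. Its neighbors treat this symbol as a loss.

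In the last stage $K\zeta\leq R'$. If all stages succeed, then $\|A(\vec{a},\vec{x})-\vec{x}\|\leq K\zeta+2\|\vec{x}-\xs\|\leq3R'$, so all nodes approve.

Conversely, suppose that all nodes approve. Then the references are known to the neighbors, $\|\vec{a}-C(\vec{x})\|_\infty\leq\zeta$, and
\[
(1-\sigma)\|\vec{x}-\xs\|\leq\|G(\vec{x})-\vec{x}\|\leq3NR'+K\zeta\leq4NR' .
\]
Thus $\|\vec{x}-\xs\|\leq\Gamma R'$, and the final pair is $(R/\Gamma^N)$-valid with certainty.

\textbf{Commitment.} Fix a rooted spanning tree and divide time into windows of equal length. The root counts the number $c$ of committed windows. Each window has three phases.
\begin{enumerate}
\item The root sends $c\bmod2$ down the tree, using $m'$ slots per level. Nodes that do not receive this bit take no part in the window and send a spare symbol.
\item The other nodes run the $N+1$ stages from the last committed pair, with $R=D\Gamma^{-Nc}$. They store the result as pending.
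\item Approvals are collected up the tree, using $m'$ slots per level. A node reports approval only if it approves and has received approval from all its children. If this holds at the root, the root commits the window and increases $c$.
\end{enumerate}
A node that receives a changed parity in phase 1 first increases its own copy of $c$ and adopts its pending result as committed. This rule is correct because a commitment requires every node to take part. The root therefore cannot commit again before the node hears of the last commitment, and the node's pending result still comes from the committed window. By induction, the $c$-th committed pair is $D\Gamma^{-Nc}$-valid.

Given the past, a window commits with probability at least $1-3(N+1)/\Gamma-2N/\Gamma^2\geq1/2$. Its length is at most
\[
\big(10(N+1)+6N\big)S_0\log\Gamma/r\leq21NS_0\log\Gamma/r .
\]
Each node outputs the last committed state that it knows. This comes from commitment $c$ or $c-1$, so the total error is at most $2D\Gamma^{-N(c-1)}$. The number of commitments stochastically dominates a sum of fair coins, one per window. By the strong law of large numbers, almost surely
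\[
\limsup_{t\to\infty}\frac1t\log\|\vec{x}(t)-\xs\|\leq-\frac{r}{42S_0}.
\]
The domination is uniform over the class, so $S(\cA_q)\leq42S_0$. Lemma~\ref{lem:epoch} gives the stated bound. \hfill$\square$

\section{Proof of Lemma~\ref{lem:clock}}\label{app:clock}

By induction from Eq.~\eqref{eq:clock}, the clocks are nondecreasing and $1\leq\nu_i(t)\leq t+1$ for $t\geq0$. The clocks of neighbors differ by at most one.

\textbf{Existence.} Put $\nu(t)=\min_i\nu_i(t)-1$. Let primes refer to the loss pattern shifted by $t$ slots. We show by induction on $u\geq0$ that
\[
\nu_i(t+u)\geq\nu(t)+\nu_i'(u).
\]
Take $j\in\cN_i$. If $u'_{ij}(u)\geq0$, then $u_{ij}(t+u)=t+u'_{ij}(u)$ with $u'_{ij}(u)<u$, and the induction hypothesis applies. Otherwise, $\nu_j(u_{ij}(t+u))\geq\nu_i(t)-1\geq\nu(t)$. In both cases $\nu_j(u_{ij}(t+u))\geq\nu(t)+\nu_j'(u'_{ij}(u))$, which gives the claim.

So $\nu$ is superadditive and $0\leq\nu(t)\leq t$. By Kingman's theorem~\cite{Kingman}, for such a process over an ergodic shift, $\nu(t)/t$ converges almost surely to a constant. Call this constant $1/\tau$. All clocks are within $N$ of $\nu(t)$.

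\textbf{Upper bound.} Suppose $\nu_i(t)\leq k$. Choose $j\in\cN_i$ with $\nu_j(u_{ij}(t))\leq k-1$. Examine the link from $j$ to $i$ in slots $t,t-1,\ldots$ until a delivery is found, say in slot $t'$. Then $\nu_j(t'-1)\leq k-1$. Continue in the same way from $(j,t'-1)$, until all $t$ slots have been examined. Fewer than $k$ deliveries are found, since clocks are at least one.

The examined links follow one of at most $\Delta^k$ walks. For a fixed walk, the examined outcomes are independent. Chernoff's bound with $z=\sqrt p/(1+\sqrt p)$ gives
\begin{align*}
\Prob[\nu_i(t)\leq k]&\leq\Delta^kz^{-k}\big(p+(1-p)z\big)^t\\
&\leq(2\Delta/\sqrt p)^kp^{t/2}.
\end{align*}
This tends to zero when $t/k$ is a constant above $1+2\log(2\Delta)/\lambda$.

\textbf{Trees.} Let $v$ have degree $\Delta$, and let $t_k$ be the first time at which $\nu_v\geq k$. No neighbor reaches $k+1$ before time $t_k$. For $v$ to reach $k+2$, each of its $\Delta$ incoming links must deliver after $t_k$, because a tree has no other routes. Since $t_k$ is a stopping time, the increments $t_{k+2}-t_k$ for odd $k$ dominate independent copies of $M_\Delta$. Hence $\tau=\lim t_k/k\geq\E[M_\Delta]/2$. \hfill$\square$

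\section{Pointer Chasing Along the Causal Order}\label{app:chase}

Let $\Sigma=\{0,1\}^w$ with $w\geq2$, and fix $n\geq1$. For $1\leq k\leq n$, an \emph{address of level $k$} at node $i$ is an array $(z_{j,l})_{j\in\cN_i,\,1\leq l<k}$ of symbols in $\Sigma$. Node $i$ holds a table $F_i$ that assigns a symbol to each of its addresses. Define recursively
\begin{equation}\label{eq:chase}
Z_{i,k}=F_i\big((Z_{j,l})_{j\in\cN_i,\,l<k}\big).
\end{equation}
The addresses that occur in this recursion are called \emph{true}. Each node has one true address at each level.

\begin{lemma}\label{lem:chase}
Let the tables be independent and uniform. Fix a loss pattern and a deterministic protocol in which a node $v$ guesses $(Z_{v,1},\ldots,Z_{v,n})$ after $t$ slots. Then
\[
\Prob[\text{correct guess}]\,\big(n-\nu_v(t)\big)\leq5\,(tB|\cL|+n)\,2^{-w/2}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Partitions.} This step is the density-restoring partition of~\cite{GPW}. Let $\cS$ be a nonempty set of tables of one node, and let $J$ be a set of addresses, called \emph{open}. The pair $(\cS,J)$ is \emph{dense} if two conditions hold. First, all tables in $\cS$ agree on $J$. Second, for each set $I$ of addresses disjoint from $J$, any given values on $I$ are taken by at most a fraction $2^{-w|I|/2}$ of $\cS$. With $J^c$ the set of addresses that are not open, put
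\[
\Phi(\cS,J)=w|J^c|-\log_2|\cS|\geq0 .
\]
Let $(\cS,J)$ be dense and $f:\cS\to\{0,1\}^\beta$. We partition $\cS$ into sets $\cS'$ on which $f$ is constant. Each part comes with a set $J'\supseteq J$ such that $(\cS',J')$ is dense. For the part containing a uniform table, we will have
\begin{equation}\label{eq:partition}
\E\Big[\Phi(\cS',J')+\frac w2|J'\setminus J|\Big]\leq\Phi(\cS,J)+\beta+2 .
\end{equation}

Treat each level set of $f$ separately, and let $\mathcal{R}$ be its portion not yet assigned to a part. Choose a maximal $I\subseteq J^c$, possibly empty, on which some values are taken by at least a fraction $2^{-w|I|/2}$ of $\mathcal{R}$. The tables of $\mathcal{R}$ with these values form the next part $\cS'$, with $J'=J\cup I$. This pair is dense by maximality, and
\[
\Phi(\cS',J')\leq\Phi(\cS,J)-\frac w2|I|+\log_2\frac{|\cS|}{|\mathcal{R}|}.
\]
The mean of the last term is at most the entropy of $f$ plus $\int_0^1\log_2(1/y)\,dy$. This is below $\beta+2$, which proves Eq.~\eqref{eq:partition}.

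\textbf{Step 2: Records.} Consider the events $(i,u)$ with $u<t$, together with $(v,t)$. The \emph{output} of $(i,u)$ is the list of packets that $i$ sends in slot $u+1$. The output of $(v,t)$ is the guess. We attach to each event a \emph{record}, consisting of its output and a dense pair.

Each node starts with the set of all tables and no open addresses. Given the records strictly before $e=(i,u)$ in the causal order, the output of $e$ is a function $f$ of $F_i$. Apply Step 1 to $f$ and to the previous pair of node $i$. The record of $e$ holds the part that contains $F_i$. The addresses added to $J$ are said to be \emph{opened at $e$}.

Condition on the records in the past $\{e':e'\preceq e\}$ of an event $e$. The tables are then independent, and each $F_j$ is uniform on the set in the last record of $j$ in this past. If $j$ has no such record, its initial pair is used. Indeed, reveal the records in an order compatible with $\preceq$. Each new record restricts only the table of its own node, to one part of a partition that is already determined.

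Initially $\Phi=0$ at every node. Summing Eq.~\eqref{eq:partition} over all events, and using $|\cL|\geq N$, shows that the expected number of opened addresses is at most
\begin{equation}\label{eq:opened}
\frac2w\big(t(B|\cL|+2N)+nw+2\big)\leq3tB|\cL|+2n+2 .
\end{equation}

\textbf{Step 3: Guesses.} Condition on the records in the past of an event. Fix a set $\mathcal{I}$ of nodes and an array $(z_{j,l})_{j\in\mathcal{I},\,l\leq k}$. Let $U$ count the pairs $(j,l)$ in this range whose true address is not open in the last record of $j$ in that past. We claim that
\begin{equation}\label{eq:guess}
\E\big[U\cdot\mathbf{1}\{Z_{j,l}=z_{j,l}\ \text{for all }j\in\mathcal{I},\,l\leq k\}\big]\leq2^{-w/2}.
\end{equation}

Condition further on the tables outside $\mathcal{I}$. Run Eq.~\eqref{eq:chase} with the symbols of the nodes in $\mathcal{I}$ replaced by $z$. This determines an address $\alpha_{j,l}$ for each $j\in\mathcal{I}$ and $l\leq k$. By induction on $l$, the array $z$ is correct exactly when $F_j(\alpha_{j,l})=z_{j,l}$ for all these pairs. In that case the $\alpha_{j,l}$ are the true addresses.

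The number $U'$ of these addresses that are not open is now a constant. By independence and density, $z$ is correct with probability at most $2^{-wU'/2}$. Finally, $U'2^{-wU'/2}\leq2^{-w/2}$ because $w\geq2$. This proves Eq.~\eqref{eq:guess}.

\textbf{Step 4: Charges.} An address of level $k$ opened at $e=(i,u)$ is an array as in Step 3, with $\mathcal{I}=\cN_i$ and $k-1$ levels. It is determined by the records in the past of $e$. If the address is true, charge it the corresponding count $U$. Otherwise charge it zero. Let $\Psi(e)$ be the total charge of all addresses opened at events $e'\preceq e$. By Eqs.~\eqref{eq:opened} and~\eqref{eq:guess},
\begin{equation}\label{eq:charge}
\E[\Psi(v,t)]\leq(3tB|\cL|+2n+2)\,2^{-w/2}.
\end{equation}

Let $\pi(i,u)$ be the highest level of a true address that is open in the record of $(i,u)$, or zero if there is none. We show by induction on $u$ that
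\begin{equation}\label{eq:depth}
\pi(i,u)\leq\nu_i(u)+\Psi(i,u).
\end{equation}
All three terms are taken to be zero at $u=-1$. The right side is nondecreasing in $u$. So it suffices to consider a true address of level $k$ that is opened at $(i,u)$ itself.

Choose $j$ attaining the minimum in Eq.~\eqref{eq:clock}, and put $u'=u_{ij}(u)<u$. By induction,
\[
\pi(j,u')\leq\nu_i(u)-1+\Psi(j,u').
\]
No true address of $j$ above this level is open in the past of $(i,u)$. The charge of our address is therefore at least $k-\nu_i(u)-\Psi(j,u')$. Since $\Psi(i,u)$ includes both this charge and $\Psi(j,u')$, Eq.~\eqref{eq:depth} follows.

Finally, apply Step 3 to the guess at $(v,t)$, with $\mathcal{I}=\{v\}$ and $k=n$. Call the resulting count $U_0$. Then $n\leq\pi(v,t)+U_0$, and hence $n-\nu_v(t)\leq\Psi(v,t)+U_0$. Multiply by the indicator of a correct guess and take expectations. Eqs.~\eqref{eq:guess} and~\eqref{eq:charge} give the lemma.
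\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\textbf{Part a).} Put $\gamma=\eta/3$ and $\theta=\sigma^{1+\gamma}$. The choice of $L$ gives $2\theta^L\leq\gamma(1-\sigma)\leq1-\sigma^\gamma$, so
\begin{equation}\label{eq:L}
1-2\theta^L\geq\theta/\sigma .
\end{equation}
Choose $L$ disjoint blocks of $w$ coordinates in $\R^d$. For $a\in\Sigma$, let $\iota_k(a)$ be the vector that equals $a$ on block $k\bmod L$ and is zero elsewhere. Encode a string $z\in\Sigma^n$ as
\[
\phi(z)=D(1-\theta^L)\sum_{k=1}^n\theta^{k-1}\iota_k(z_k).
\]
Each coordinate is a partial sum of a geometric series with ratio $\theta^L$, so $\|\phi(z)\|_\infty\leq D$.

Suppose that $z$ and $z'$ first differ at position $k$. In a coordinate where $z_k$ and $z'_k$ differ, the later terms cancel at most a fraction $\theta^L/(1-\theta^L)$ of the leading term. The difference there is at least $D\theta^{k-1}(1-2\theta^L)$. With Eq.~\eqref{eq:L}, we get
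\begin{equation}\label{eq:code}
D\theta^k/\sigma\leq\|\phi(z)-\phi(z')\|_\infty\leq D\theta^{k-1}.
\end{equation}

Given a table $F_i$, define $A_i$ on tuples of codewords by
\[
A_i\big((\phi(z_j))_{j\in\cN_i}\big)=\phi(y),\quad y_k=F_i\big((z_{j,l})_{j\in\cN_i,\,l<k}\big).
\]
If two tuples first differ at level $k$, they are at distance at least $D\theta^k/\sigma$. Their output strings agree through level $k$, so the outputs are at distance at most $D\theta^k$. Thus $A_i$ is $\sigma$-Lipschitz on this finite set.

Extend each coordinate $f$ of $A_i$ by McShane's formula~\cite{McShane},
\[
f(\vec{c})=\min_{\vec{c}'}\{f(\vec{c}')+\sigma\|\vec{c}-\vec{c}'\|_\infty\},
\]
where $\vec{c}'$ runs over the tuples of codewords. The extension is $\sigma$-Lipschitz and is determined by $F_i$. We obtain an algorithm in $\cA_{\max}$ whose fixed point is $\xs_i=\phi(Z_{i,1},\ldots,Z_{i,n})$.

For small $\epsilon$, let $n$ be the largest integer with $\epsilon<D\theta^n/2$. Then $n/k_\epsilon\to1/(1+\gamma)$ as $\epsilon\to0$. By Eq.~\eqref{eq:code}, an $\epsilon$-accurate output at a node $v$ determines $(Z_{v,1},\ldots,Z_{v,n})$.

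Suppose that $t=T_\epsilon(\cA_{\max})\leq(1-2\gamma)\tau n$ along a sequence $\epsilon\to0$. By Lemma~\ref{lem:clock} and monotonicity of the clocks, $\nu_v(t)\leq(1-\gamma)n$ with probability tending to one. Draw the tables uniformly, independently of the losses. Apply Lemma~\ref{lem:chase} for each such loss pattern and each value of the coins, and average. This gives
\[
\Big(\frac23-o(1)\Big)\gamma n\leq10\,\tau B|\cL|\,n\,2^{-w/2}\leq\frac{\gamma n}{2},
\]
which is a contradiction. Hence
\[
\liminf_{\epsilon\to0}\frac{T_\epsilon(\cA_{\max})}{k_\epsilon}\geq\frac{1-2\gamma}{1+\gamma}\,\tau\geq(1-\eta)\tau .
\]

\textbf{Part b).} We use~\cite[Theorem~1]{MSL}, which in our normalization reads as follows. Let $\alpha=\sigma+2K/(\sigma(2^b-1))<1$. There is a quantized version of Eq.~\eqref{eq:alg}, in which each node sends one $db$-bit message per iteration, such that $\|\vec{x}^k-\xs\|\leq\alpha^kD$ for all $k$. Our choice of $b$ gives
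\[
\alpha\leq\sigma+\eta(1-\sigma)/4\leq\sigma^{1/(1+\eta)}.
\]
So it suffices for every node to compute and output iterate number $\lceil(1+\eta)k_\epsilon\rceil$. By Lemma~\ref{lem:clock}, we only need a protocol in which node $i$ has computed $\nu_i(t)$ iterates at time $t$.

The \emph{bulletin} of a node that has computed $k$ iterates consists of the number $k$ and its messages number $k-1$ and $k$. In every slot, each node sends its own bulletin and the highest-numbered bulletin that it holds of every other node. Initially these are empty bulletins numbered zero. Each node computes all the iterates that its received messages allow.

By induction on $t$, node $i$ holds bulletin number $\nu_j(u_{ij}(t))$ of each node $j$, and has computed $\nu_i(t)$ iterates. No message of a neighbor is skipped. Indeed, a neighbor's bulletin that arrives in slot $t+1$ has number at most $\nu_i(t)+1$, and $i$ already has that neighbor's messages through number $\nu_i(t)-1$.

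It remains to encode the numbers. Applying Eq.~\eqref{eq:clock} along a shortest path from $i$ to $j$ gives $\nu_j(u_{ij}(t))\geq\nu_i(t)-(N-1)$. Also $\nu_j(u_{ij}(t))\leq\nu_j(t)\leq\nu_i(t)+N-1$. So every number sent is within $N$ of the receiver's clock, and it can be sent modulo $2N+1$.

On a tree or a shared channel, a relayed bulletin of a neighbor is never newer than the last one received directly. There each node sends only its own bulletin, with its number modulo $3$. \hfill$\square$

\section{Proofs of Corollaries~\ref{cor:shared} and~\ref{cor:tree}}\label{app:cor}

\textbf{Corollary~\ref{cor:shared}:} Let $t_k$ be the first time by which every node has made a successful transmission with its clock at least $k$. All clocks are at least $k+1$ at time $t_k$. So $t_{k+1}-t_k$ is at most the time until all $N$ nodes succeed again.

Let $j$ be a node whose first such transmission is in slot $t_k$. Before time $t_k$, all other clocks are at most $k$. So $t_{k+1}-t_k$ is at least the time until these $N-1$ nodes succeed again. The law of large numbers gives $\E[M_{N-1}]\leq\tau\leq\E[M_N]$.

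Deleting one of $N$ variables at random preserves their maximum with probability at least $(N-1)/N$. Hence $\E[M_{N-1}]\geq\frac{N-1}{N}\E[M_N]$.

\textbf{Corollary~\ref{cor:tree}:} The upper bound follows from Theorem~\ref{thm:upper}, Theorem~\ref{thm:exact}-b) with $\eta=1/2$, and Lemma~\ref{lem:clock}. If $qr>\Lambda$, the minimum equals $\log(2\Delta)$ and Theorem~\ref{thm:upper} is not needed.

For the lower bound, choose a star in the tree with $n=\min\{\Delta,\lfloor\sigma^{-q}\rfloor\}$ leaves. Take any algorithm in $\cA_{\max}$ on this star, with contraction factor $\sigma^2$ and initial radius $D/(n+1)$. Give all other nodes the zero update, and use $\|\cdot\|_\infty$ as the local norm. Each block is read by at most $n$ nodes, so
\begin{align*}
\sum_i\|G_i(\vec{x})-G_i(\vec{x}')\|_\infty^q&\leq n\sigma^{2q}\sum_j\|\vec{x}_j-\vec{x}_j'\|_\infty^q\\
&\leq\sigma^q\sum_j\|\vec{x}_j-\vec{x}_j'\|_\infty^q .
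\end{align*}
The Lipschitz constant of $A$ is at most $(n+1)^{1/q}\sigma^2\leq2$. Hence the algorithm belongs to $\cA_q$.

A protocol on the tree gives a protocol on the star, because each star node can simulate the subtrees attached to it. Replacing $\sigma$ by $\sigma^2$ halves $k_\epsilon$. Theorem~\ref{thm:exact}-a) with $\eta=1/2$ and Lemma~\ref{lem:clock} therefore give $S(\cA_q)\geq\E[M_n]/8$ for large $d$.

A geometric variable is an exponential variable of rate $\lambda$ rounded up. So $\E[M_n]\geq\max\{1,H_n/\lambda\}$, where $H_n$ is the $n$-th harmonic number. Finally,
\[
H_n\geq\max\{1,\log(n+1)\}\geq\tfrac12\min\{1+qr,\log(2\Delta)\}.
\]
The last assertion of the corollary follows from the two bounds, since $\Lambda=\Theta(\log\Delta)$ in that regime. \hfill$\square$

\end{document}
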